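# Local Resolution of Deterministic Shallow Networks with Localized Activations: Christoffel Functions and Two Weyl Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the Gaussian and tanh-difference ridge spaces of Bi and Deng distribute their $N\asymp M^d$ degrees of freedom in position and frequency. On every bounded Lipschitz domain in $\mathbb R^d$, $d\ge2$, the orthogonal projection onto the space has an explicit limiting symbol with values in $\{0,1,\frac12,\frac13,\dots\}$. Among the waves that the parameter grid confuses, the space keeps the slowest ones that lie in the domain. We obtain the limit of the Christoffel measure, which has a singular boundary part unless the convex hull of the domain is a centered ball. We also obtain a Weyl law, at frequencies of order $M$, for the generalized eigenvalues of the $H^m$ and $L^2$ Gram matrices. For midpoint offsets on $C^2$ domains, the remaining eigenvalues obey a second explicit Weyl law at frequencies of order $M^2/\log M$.

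**Keywords:** ridge function, Gram matrix, Christoffel function, Weyl law, aliasing, Radon transform

## 1. Introduction

This paper concerns the spaces $V_M$ spanned by the deterministic Gaussian and tanh-difference ridge features of Bi and Deng [1, 2] on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. The $N\asymp M^d$ features have directions on a recursive spherical grid and midpoint or Gauss–Legendre offsets. For suitable parameters, these spaces approximate Sobolev functions at the optimal order [1]. Their Gram condition numbers are at most $\exp(CM^2/\log M)$, and this exponent is attained on some ellipsoids [2].

A condition number describes a basis, and an approximation order tests only frequencies below a small multiple of $M$. Neither identifies the space. We ask: *where, in position and in frequency, are the $N$ degrees of freedom of $V_M$?* Each feature is spread along a hyperplane, and unit vectors of $V_M$ can have exponentially large coefficients, so the answer is not visible in the individual features. It governs the Christoffel measure, which is the optimal sampling measure for weighted least squares [3], and the Galerkin eigenvalues computed in $V_M$.

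Optimal approximation orders for other smooth activations are proved in [4, 5]. Liu, Mao and Xu [6] find the order of every Gram and stiffness eigenvalue for quasi-uniform $\mathrm{ReLU}^k$ features multiplied by a cutoff. Ming and Yu [7] prove rapid singular-value decay for random features, and Linghu and Wang [8] use Christoffel sampling for their collocation. For polynomials, the limit of the Christoffel measure is the equilibrium measure [9]. We know of no earlier limit law for the Christoffel measure or the Galerkin spectrum of a span of neurons in dimension $d\ge2$.

The closest work lies in sampling theory. Stefanov [10] describes the aliasing of the sampled planar Radon transform in phase space, and observes that an alias can leave the computational domain. Our alias relation is the one from that theory; see also [11]. There the reconstruction formula is prescribed, whereas here all coefficients are free. That a rapidly decaying Fourier transform selects a dominant alias is known for cardinal splines of increasing degree [12]. We also use the transport of orthonormal bases by the Radon isometry, as in Donoho's ridgelets [13], and the device of combining a one-sided local bound with a dimension count, as in Berman's work on Bergman kernels [14].

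We prove the following results.

1. The projection onto $V_M$ has an explicit limiting symbol $p(x,\xi)$, which is the same for both activations. It determines the interior Christoffel density and the Galerkin spectrum at frequencies of order $M$.
2. The features whose hyperplanes miss $\Omega$ contribute an explicit measure on the exposed points of the convex hull. On a polytope this measure consists of atoms at the vertices.
3. For midpoint offsets on $C^2$ domains, those features produce a second cluster of eigenvalues at frequencies of order $M^2/\log M$. We find its distribution in closed form. The two clusters account for all but $o(N)$ eigenvalues.

Section 2 states the theorems. Sections 3 and 4 treat the features that meet $\Omega$, and Section 5 treats the others. Sections 6 and 7 complete the proofs, and Section 8 gives planar examples.

## 2. Ridge families and the main theorems

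### 2.1. Ridge families

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a nonempty bounded connected Lipschitz domain. Put $R=\sup_\Omega|x|$ and $T=\log(M+2)$, and let $M\to\infty$ along a sequence. The activation $\sigma$ and its scale are either

$$
\sigma_G(t)=e^{-t^2},\quad \varepsilon=\frac{\sqrt T}{M},\qquad\text{or}\qquad \sigma_D(t)=\tanh(t+1)-\tanh(t-1),\quad \varepsilon=\frac TM .
$$

Define $\omega(\theta)=\omega^{(d)}$ by $\omega^{(2)}=(\cos\theta_1,\sin\theta_1)$ and $\omega^{(i+1)}=(\omega^{(i)}\sin\theta_i,\cos\theta_i)$. Let $n_M,n_M'\asymp M$ be the circle and latitude counts of [2, §2.1]; the number $n_M$ is even. The direction set $X_M$ consists of the points with $\theta_1\in2\pi\mathbb Z/n_M$ for which each $\cos\theta_i$, $i\ge2$, is a zero of the Jacobi polynomial of degree $n_M'$ with both parameters $(i-2)/2$. We assume that $n_M/M\to\bar n$ and $n'_M/M\to\bar n'$, as is always true along a subsequence.

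The positive offsets lie in $(0,B_M)$, where $B_M\to R$. They are either the midpoints of a uniform partition with step $\kappa_M/M$, where $\kappa_M\to\kappa_0>0$, or the $n_M'$ Gauss–Legendre nodes. The space $V_M\subset L^2(\Omega)$ is the complex span of the $N$ features $\sigma((\omega\cdot x-b)/\varepsilon)$.

Since $\sigma$ is even, we use signed offsets and identify $(\omega,b)$ with $(-\omega,-b)$. The map $\omega(\cdot)$ takes $\Theta=(0,\pi)^{d-1}$ diffeomorphically onto an open hemisphere. For $y=(\theta,b)\in\Theta\times\mathbb R$, write

$$
g_y(x)=\sigma\big((\omega(\theta)\cdot x-b)/\varepsilon\big),\qquad \Pi_y=\{x:\omega(\theta)\cdot x=b\}.
$$

All but $O(M^{d-1})$ features are indexed by a product grid in $y$. Its local spacings are asymptotic to $h_i/M$ (Lemma 3.1), where

$$
h_1=\frac{2\pi}{\bar n},\qquad h_i=\frac{\pi}{\bar n'}\ \ (1<i<d),\qquad h_d=\kappa_0\ \text{ or }\ h_d=\frac{\pi}{\bar n'}\sqrt{|b|(R-|b|)}
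$$

for the two offset rules. Set $h=h(y)=\operatorname{diag}(h_1,\dots,h_d)$.

### 2.2. Aliases and the limiting measures

To a position $x$ and a frequency $\xi=\eta\,\omega(\theta)$, with $\eta\ne0$, associate

$$
y=(\theta,\ \omega(\theta)\cdot x),\qquad \zeta=\zeta_\theta(x,\eta):=\big(-\eta\,\omega'(\theta)^{\mathsf T}x,\ \eta\big). \tag{2.1}
$$

Let $j(\theta)$ be the surface Jacobian of $\omega$, and put $s=\omega'(\theta)^{\mathsf T}x$. Then $d\xi=|\eta|^{d-1}j\,d\eta\,d\theta$, $ds\,db=j\,dx$ and $d\zeta=|\eta|^{d-1}ds\,d\eta$. Thus (2.1) is a volume-preserving change of variables.

Two points of $\Omega\times\mathbb R^d$ are *aliases* if they have the same $y$ and their values of $\zeta$ differ by an element of $2\pi h^{-1}\mathbb Z^d$. Both positions must lie in $\Omega$, and each point is an alias of itself. Define

$$
p(x,\xi)=\begin{cases}0,&\text{if some alias }(x',\xi')\text{ has }|\xi'|<|\xi|,\\ 1/r,&\text{otherwise, where }r\text{ is the number of aliases with }|\xi'|=|\xi|.\end{cases}
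$$

Let $a(\omega)=\max_{x\in\overline\Omega}\omega\cdot x$. This support function is differentiable almost everywhere, so the maximizer $x(\omega)$ is unique for almost every $\omega$. Let $\nu$ be the even measure on $\mathbb S^{d-1}$ that equals $d\theta/(h_1\cdots h_{d-1})$ on the hemisphere. Put

$$
\rho(\omega)=\int_{a(\omega)}^R\frac{db}{h_d},\qquad d\mu_0=\Big(\int p(x,\xi)\frac{d\xi}{(2\pi)^d}\Big)dx,\qquad \mu_\partial=\int\delta_{x(\omega)}\,\rho(\omega)\,d\nu(\omega).
$$

The measure $\mu_\partial$ vanishes only when the convex hull of $\overline\Omega$ is $\overline{B_R(0)}$.

If $\Pi_y$ meets $\Omega$, then $\Gamma_y=\{\zeta_\theta(x,\eta):x\in\Omega\cap\Pi_y,\ \eta\ne0\}$ is a nonempty open cone on which $|\zeta|\le C|\eta|$. Every coset of $2\pi h^{-1}\mathbb Z^d$ therefore meets $\Gamma_y$ and has finitely many points of least $|\eta|$ there. Hence $p$ sums to one over each coset, and $\int p\,d\zeta=(2\pi)^d/\det h$. Integrating in $y$ and adding the hyperplanes that miss $\Omega$ gives

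$$
\mu_0(\Omega)+\mu_\partial(\partial\Omega)=\int_{\Theta\times(-R,R)}\frac{dy}{\det h}=\lim_{M\to\infty}\frac N{M^d}. \tag{2.2}
$$

### 2.3. Projections and Sobolev Gram matrices

Let $P_M$ be the orthogonal projection of $L^2(\Omega)$ onto $V_M$. Put $K_M(x)=\sum_j|v_j(x)|^2$ for an orthonormal basis $(v_j)$ of $V_M$. Thus $1/K_M$ is the Christoffel function.

Fix an integer $m\ge1$ and set $q(\xi)=\sum_{|\alpha|=m}\xi^{2\alpha}$. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues on $V_M$ of the Rayleigh quotient $\sum_{|\alpha|\le m}\|\partial^\alpha v\|_{L^2(\Omega)}^2/\|v\|^2_{L^2(\Omega)}$. For the Gram matrices of [2], they solve $H_mc=\lambda H_0c$. They are unchanged by column normalization.

**Theorem 2.1 (Local resolution).** *For either activation and either offset rule, the following hold as $M\to\infty$.*

*(i) For all $f\in L^2(\Omega)$ and $\beta\in L^1(\mathbb R^d)$,*

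$$
\int\beta(\xi)\,\big\|P_M(fe^{iM\xi\cdot x})\big\|^2\,d\xi\longrightarrow\iint\beta(\xi)|f(x)|^2p(x,\xi)\,dx\,d\xi .
$$

*(ii) The measures $M^{-d}K_M(x)\,dx$ converge weakly on $\overline\Omega$ to $\mu_0+\mu_\partial$.*

*(iii) For every $t>0$,*

$$
M^{-d}\,\#\{j:\lambda_j\le tM^{2m}\}\longrightarrow(2\pi)^{-d}\iint_{q(\xi)\le t}p(x,\xi)\,dx\,d\xi .
$$

The limit in (iii) has total mass $\mu_0(\Omega)$. The next theorem locates the missing eigenvalues.

**Theorem 2.2 (Second Weyl law).** *Let $\partial\Omega$ be of class $C^2$ and use midpoint offsets. Put $\kappa=\kappa_0$ for $\sigma_G$ and $\kappa=1$ for $\sigma_D$, and let*

$$
G(u)=\frac1\pi\Big(2\arctan u+u\log(1+u^{-2})\Big).
$$

*Then, for every $t>0$,*

$$
M^{-d}\,\#\Big\{j:\lambda_j\le t\Big(\frac{M^2}{T}\Big)^{2m}\Big\}\longrightarrow\mu_0(\Omega)+\int_{\rho>0}G\bigg(\frac{(t/q(\omega))^{1/(2m)}}{2\kappa\rho(\omega)}\bigg)\rho(\omega)\,d\nu(\omega).
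$$

### 2.4. Proof outline

The argument never inverts a Gram matrix. It has four steps.

1. Fourier modes on small blocks of the grid define orthonormal wave packets in $L^2(\mathbb R^d)$.
2. Used as output coefficients, such a mode produces the packets at all its aliases. The logarithm in $\varepsilon$ makes the slowest aliases in $\Omega$ dominate by a power of $M$. This bounds the symbol below by $p$.
3. Almost all of the span of the exterior features concentrates at the boundary. By (2.2), the lower bounds then exhaust the dimension and must be equalities.
4. For Theorem 2.2, we construct a second family of packets in a boundary layer of depth $T/M$ and count dimensions again.

Unmarked norms are $L^2$ norms, $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and $D=-i\nabla$. *Negligible* means $O(M^{-n})$ for every $n$. It suffices to prove each limit along subsequences with $\sum1/T<\infty$. By the Borel–Cantelli lemma, almost every $\eta$ then satisfies

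$$
|\sin T\eta|\ge1/T\quad\text{for all large }M. \tag{2.3}
$$

## 3. Wave packets on the parameter grid

### 3.1. Blocks of nodes

**Lemma 3.1.** *Let $I$ be a compact subinterval of $(0,\pi)$ if $i<d$, or of $(-R,R)\setminus\{0\}$ if $i=d$. The nodes of the $i$th coordinate in $I$ are the solutions of $M\Phi_M(y_i)\in\mathbb Z$, where $\Phi_M'\to1/h_i$ in $C^\infty(I)$.*

*Proof.* This is clear for equispaced nodes. For Jacobi nodes, $Z=(\sin\theta)^{c+1/2}P_n^{(c,c)}(\cos\theta)$ satisfies [15, §4.24]

$$
Z''+(\varkappa^2+Q)Z=0,\qquad \varkappa=n+c+\tfrac12,\qquad Q=(\tfrac14-c^2)/\sin^2\theta .
$$

We use the Liouville–Green construction. Set $A_0=1$ and $2iA_{l+1}'=-A_l''-QA_l$, and take a Borel sum $A\sim\sum A_l\varkappa^{-l}$. Then $Ae^{i\varkappa\theta}$ solves the equation up to an error that is negligible with all derivatives. Variation of constants removes this error by a negligible change of $A$.

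We obtain an exact solution with $A\to1$ in $C^\infty(I)$. Its real and imaginary parts span the real solutions, so the zeros of $Z$ are given by $\varkappa\theta+\arg A\in\mathrm{const}+\pi\mathbb Z$. For Gauss–Legendre offsets, take $c=0$ and substitute $|b|=B_M(1-\cos\theta)/2$. ∎

Fix $0<\gamma<1/4$ and put $L=\lfloor M^\gamma\rfloor$. Cutting at every $L$th node in each coordinate gives disjoint boxes

$$
B=y_B+(L/M)\,h_B[0,1)^d,
$$

with $h_B$ diagonal. Fix $y=(\theta,b)$ with $0<|b|<R$, and let $B$ be the box containing it. By Lemma 3.1, $h_B\to h(y)$. The nodes in $B$ are $Y(n/L)$, $n\in\{0,\dots,L-1\}^d$, for a diffeomorphism $Y:[0,1]^d\to\overline B$ satisfying

$$
Y(u)=y_B+(L/M)h_Bu+O(L^2/M^2)\quad\text{in every }C^l\text{ norm}. \tag{3.1}
$$

### 3.2. Orthonormal packets

Using unitary Fourier transforms, define $U:L^2(\Theta\times\mathbb R)\to L^2(\mathbb R^d)$ by

$$
\widehat{UF}(t\omega(\theta))=\big(|t|^{d-1}j(\theta)\big)^{-1/2}(\mathcal F_bF)(\theta,t).
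$$

Polar coordinates show that $U$ is unitary. For a bounded compactly supported multiplier $A$, Fourier inversion gives

$$
UA(D_b/M)F(x)=\Big(\frac M{2\pi}\Big)^{\frac{d+1}2}\iiint A(\eta)|\eta|^{\frac{d-1}2}j(\theta)^{\frac12}e^{iM\eta(\omega(\theta)\cdot x-b)}F(\theta,b)\,db\,d\theta\,d\eta. \tag{3.2}
$$

For $k\in\mathbb Z^d$, set

$$
\zeta_k=\frac{2\pi}{L}h_B^{-1}k,\qquad E_k(y')=|B|^{-1/2}1_B(y')e^{iM\zeta_k\cdot(y'-y_B)},\qquad \phi_k=UE_k .
$$

The $\phi_k$, taken over all $B$ and $k$, are orthonormal. Let $\chi\in C_c^\infty((0,1)^d)$, and regard it also as a function on $B$ through the affine coordinate. Then

$$
\|\chi E_k-E_k\|=\|\chi-1\|_{L^2((0,1)^d)},\qquad \|(D/M-\zeta_k)(\chi E_k)\|=O(1/L). \tag{3.3}
$$

**Lemma 3.2.** *Suppose that $\zeta_k\to\zeta$ and that $(y,\zeta)$ corresponds to $(x_*,\xi)$ under (2.1). Let $f,\beta$ be bounded and continuous on $\mathbb R^d$. For $\phi=\phi_k$ and for $\phi=U(\chi E_k)$,*

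$$
\|f\beta(D/M)\phi-f(x_*)\beta(\xi)\phi\|\to0 .
$$

*Proof.* By (3.3), it suffices to treat $UF$ with $F=\chi E_k$. The angular support of $F$ shrinks to $\theta$, and $\|(D_b/M-\eta)F\|\to0$. Hence $\|(\beta(D/M)-\beta(\xi))UF\|\to0$.

For the position, take $A\in C_c^\infty(\mathbb R\setminus\{0\})$ equal to one near $\eta$. Then $v=UA(D_b/M)F$ differs from $UF$ by $o(1)$. The Fourier transform of $v(\cdot+x_*)$ at $t\omega(\theta')$ is

$$
\big(|t|^{d-1}j(\theta')\big)^{-1/2}A(t/M)\,\mathcal F_bF^*(\theta',t),\qquad F^*(\theta',b')=F(\theta',b'+\omega(\theta')\cdot x_*).
$$

On the support of $F^*$ we have $b'=O(L/M)$. Also, (2.1) and (3.3) give $\|\nabla_{\theta'}F^*\|=o(M)$. On the relevant region the Euclidean gradient is bounded by $|\partial_t|+CM^{-1}|\nabla_{\theta'}|$. The gradient of this Fourier transform therefore tends to zero in $L^2$. Equivalently, $\||x-x_*|v\|\to0$. ∎

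## 4. Selection of the slowest aliases

### 4.1. Synthesis from one block

Assume now that $\Pi_y$ meets $\Omega$. The Fourier transforms of the activations [1, (3.4)] give $\sigma(t/\varepsilon)=\int w(\eta)e^{iM\eta t}d\eta$, where

$$
w(\eta)=\sqrt{\frac{T}{4\pi}}\,e^{-T\eta^2/4}\qquad\text{or}\qquad w(\eta)=\frac{T\sin T\eta}{\sinh(\pi T\eta/2)}.
$$

Put $\Psi(\eta)=\eta^2/4$ or $\Psi(\eta)=\pi|\eta|/2$, respectively. Then $|w|\le CTe^{-T\Psi}$. If $\eta$ satisfies (2.3), then

$$
|w(\eta)|=M^{-\Psi(\eta)+o(1)},\qquad \sup_{|\eta'-\eta|\le L^{-1/2}}\Big|\frac{w(\eta')}{w(\eta)}-1\Big|\to0 . \tag{4.1}
$$

With $c_M=(M/2\pi)^{(d+1)/2}|B|^{1/2}\asymp M^{1/2}L^{d/2}$, define

$$
\psi_k=c_M\int\chi(u)e^{2\pi ik\cdot u}g_{Y(u)}\,du .
$$

Poisson summation gives

$$
\sum_{\ell\in\mathbb Z^d}\psi_{k+L\ell}=c_ML^{-d}\sum_n\chi(n/L)e^{2\pi ik\cdot n/L}g_{Y(n/L)}\in V_M. \tag{4.2}
$$

For $\lambda>0$, let $\overline\Gamma_y(\lambda)$ be the compact set $\{\zeta_\theta(x,\eta):x\in\overline\Omega\cap\Pi_y,\ |\eta|\le\lambda\}$.

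**Lemma 4.1.** *Fix a multi-index $\alpha$.*

*(a) For every neighborhood $\mathcal K$ of $\overline\Gamma_y(\lambda)$,*

$$
\sum_{\zeta_k\notin\mathcal K}\|M^{-|\alpha|}\partial^\alpha\psi_k\|_{L^2(\Omega)}=O\big(L^{3d}M^{-\Psi(\lambda)}\big).
$$

*(b) Let $\zeta_k\to\zeta\in\Gamma_y$. Suppose that the last component $\eta$ of $\zeta$ satisfies (2.3), and that the last component of $\zeta_k$ is $\eta+O(1/L)$. With $\xi=\eta\omega(\theta)$ and $w_*=w(\eta)(|\eta|^{d-1}j(\theta))^{-1/2}$,*

$$
\big\|w_*^{-1}1_\Omega M^{-|\alpha|}\partial^\alpha\psi_k-(i\xi)^\alpha U(\chi E_k)\big\|_{L^2(\mathbb R^d)}\to0 .
$$

*Proof.* Write $\omega_u,b_u$ for the direction and offset of $Y(u)$. Then

$$
\begin{aligned}
M^{-|\alpha|}\partial^\alpha\psi_k(x)&=c_M\int(i\eta')^{|\alpha|}w(\eta')I_k(x,\eta')\,d\eta',\\
I_k(x,\eta')&=\int\chi(u)\,\omega_u^\alpha\, e^{2\pi ik\cdot u+iM\eta'(\omega_u\cdot x-b_u)}du .
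\end{aligned}\tag{4.3}
$$

The range $|\eta'|>T$ is negligible. For $x\in\Omega$ and $|\eta'|\le T$, (3.1) shows that the phase of $I_k$ is

$$
\mathrm{const}+L\big(\zeta_k-\zeta_\theta(x,\eta')\big)\cdot h_Bu+O(TL^2/M),
$$

with the remainder bound valid in every $C^l$ norm. Absorb the remainder into the amplitude and integrate by parts. For every $n$,

$$
|I_k(x,\eta')|\le C_n\big(1+L|\zeta_k-\zeta_\theta(x,\eta')|\big)^{-n}. \tag{4.4}
$$

*Part (a).* The $u$-derivatives of order $n$ of $M^{-|\alpha|}\partial^\alpha g_{Y(u)}(x)$ are $O(L^n)$. The $k$th term is thus $O(c_M(L/|k|)^n)$, and the sum over $|k|\ge L^2$ is negligible.

Consider one of the remaining $O(L^{2d})$ terms. Where $\operatorname{dist}(x,\Pi_y)\ge1/T$, it is negligible by the decay of $\sigma$ and its derivatives. By compactness, the other points of $\Omega$ lie within $o(1)$ of $\overline\Omega\cap\Pi_y$. For those points and $|\eta'|\le\lambda$, the distance in (4.4) is bounded below, so this range is negligible too.

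For fixed $u$, the range $|\eta'|>\lambda$ gives a ridge function. By Plancherel's identity in one variable, its $L^2(\Omega)$ norm is at most

$$
Cc_MM^{-1/2}\big\||\eta'|^{|\alpha|}w\big\|_{L^2(|\eta'|>\lambda)}\le CL^{d/2}TM^{-\Psi(\lambda)}.
$$

Integrating in $u$ and summing in $k$ proves (a).

*Part (b).* By (4.4), the range $|\eta'-\eta|>L^{-1/2}$ in (4.3) is negligible on $\Omega$. By (4.1), it remains so after division by $w_*$. By (3.2), the rest equals $UA(D_b/M)F$, where

$$
A(\eta')=\frac{(i\eta')^{|\alpha|}w(\eta')}{|\eta'|^{(d-1)/2}}1_{|\eta'-\eta|\le L^{-1/2}},\qquad F(Y(u))=\frac{|B|^{1/2}\chi(u)\,\omega_u^\alpha\, e^{2\pi ik\cdot u}}{j^{1/2}\det Y'(u)} .
$$

Since $|k|=O(L)$ and $L^2/M\to0$, (3.1) gives $F=\omega(\theta)^\alpha j(\theta)^{-1/2}\chi E_k+o(1)$ in $L^2$. By (3.3), the spectral cutoff in $A$ changes $\chi E_k$ by $O(L^{-1/2})$. Now (4.1) yields

$$
w_*^{-1}UA(D_b/M)F=(i\xi)^\alpha U(\chi E_k)+o(1).
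$$

By Lemma 3.2, this function concentrates at a point of $\Omega$. Multiplication by $1_\Omega$ therefore changes it by $o(1)$. ∎

### 4.2. A lower bound for the projection

We treat a function and its derivatives together. Given $\tau_M\ge0$ with $\tau_M\to\tau<\infty$, define

$$
Jv=1_\Omega\Big(v,\ \big(\tau_M^{1/2}M^{-m}\partial^\alpha v\big)_{|\alpha|\le m}\Big).
$$

Let $\mathcal P$ be the orthogonal projection onto $JV_M$ in vector-valued $L^2(\mathbb R^d)$, and let $\mathsf Q_0$ project onto the first component. The eigenfunctions give an orthogonal basis of $JV_M$, so

$$
\|\mathcal P\mathsf Q_0\|_{\rm HS}^2=\sum_j\frac1{1+\tau_MM^{-2m}\lambda_j}. \tag{4.5}
$$

Let $\mathbf e_\tau(\xi)$ be the unit vector $(1+\tau q(\xi))^{-1/2}\big(1,(\tau^{1/2}(i\xi)^\alpha1_{|\alpha|=m})_{|\alpha|\le m}\big)$.

**Proposition 4.2.** *For bounded continuous $f,\beta$ and any projection $\mathsf Q$ onto a set of components,*

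$$
\liminf M^{-d}\|\mathcal P\mathsf Qf\beta(D/M)\|_{\rm HS}^2\ge(2\pi)^{-d}\iint|f|^2|\beta|^2|\mathsf Q\mathbf e_\tau|^2\,p\,dx\,d\xi .
$$

*Proof. Step 1: one coset.* Fix $(y,\zeta)$ with $p=1/r>0$. Discarding a null set, assume that $b\ne0$, that $\eta\notin\pi\mathbb Z/h_d$, and that (2.3) holds. Since $|\partial\Omega|=0$, we may also assume that no point of $\zeta+2\pi h^{-1}\mathbb Z^d$ corresponds to a position in $\partial\Omega$.

Write the $r$ slowest aliases as $\zeta+2\pi h^{-1}\ell$, $\ell\in\mathcal L$. The condition on $\eta$ forces $\ell_d=0$, so they all have the same frequency $\xi$. Let $\lambda$ be halfway between $|\eta|$ and the next larger value of $|\xi'|$ among the aliases. Choose a bounded neighborhood $\mathcal K$ of $\overline\Gamma_y(\lambda)$ whose closure contains only these $r$ points of the coset. Suppose that

$$
3d\gamma<\Psi(\lambda)-\Psi(\eta). \tag{4.6}
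$$

Choose $k$ so that $(y,\zeta)$ lies in the cell $B\times(\zeta_k+2\pi L^{-1}h_B^{-1}[0,1)^d)$. For large $M$, we have $\zeta_{k+L\ell}\in\mathcal K$ exactly when $\ell\in\mathcal L$. Divide (4.2) by $w_*$. Lemma 4.1, (4.1) and (4.6) show that the resulting $v\in V_M$ satisfies

$$
Jv=(1+\tau q(\xi))^{1/2}\sum_{\ell\in\mathcal L}U(\chi E_{k+L\ell})\,\mathbf e_\tau(\xi)+o(1).
$$

The cutoff $\chi$ can be arbitrarily close to one in $L^2$. Hence the distance from the unit vector $r^{-1/2}\sum_{\ell\in\mathcal L}\phi_{k+L\ell}\,\mathbf e_\tau(\xi)$ to $JV_M$ tends to zero. Pairing with this vector gives, for every constant vector $z$,

$$
\liminf\|\mathcal P(\phi_kz)\|^2\ge p\,|\langle z,\mathbf e_\tau(\xi)\rangle|^2. \tag{4.7}
$$

*Step 2: summation.* The squared Hilbert–Schmidt norm is at least $\sum\|\mathcal P f\beta(D/M)\phi_kz\|^2$. Here the sum runs over all $B$, all $k$, and the coordinate vectors $z$ in the range of $\mathsf Q$. The cells are disjoint and have volume $(2\pi/M)^d$. Thus $M^{-d}$ times the sum is the integral of a step function against $(2\pi)^{-d}dy\,d\zeta$.

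Apply Fatou's lemma, Lemma 3.2 and (4.7) on the set where (4.6) holds. As $\gamma\downarrow0$, that set exhausts $\{p>0\}$ up to a null set. ∎

## 5. Exterior features

Combinations of exterior features can cancel to very high order, so the decay of each feature does not localize their span. We use the following facts from [2]. The signed offsets number $O(M)$ and are separated by at least $cM^{-2}$ [2, §2]. A polynomial $P$ of degree $n$ satisfies

$$
\sup_Z|P|\le C^{n+1}\|P\|_{L^2(I)} \tag{5.1}
$$

for a fixed interval $I$ and bounded set $Z\subset\mathbb C$ [2, Lemma 4.3]. Finally, each $\omega\in X_M$ has a *selector* [2, Proposition 3.4]. This is a real homogeneous polynomial of even degree $O(M)$ that equals one at $\pm\omega$ and vanishes on the rest of $X_M$. Its coefficients have absolute sum at most $e^{CMT}$.

In this section $\delta>0$ is small and fixed, and $M$ is large. Constants may depend on $\delta$ but not on $\omega$. Write $\|F\|_\omega$ for the $L^2$ norm on $(a(\omega)-2\delta,a(\omega)-\delta)$.

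### 5.1. One direction

**Lemma 5.1.** *The span of the profiles $\sigma((t-b)/\varepsilon)$ with signed offsets $b\ge a(\omega)$ has a subspace $\mathcal E_\omega$, of codimension at most $\lceil T^4\rceil$, on which*

$$
|F^{(l)}(t)|\le e^{-MT^2}\|F\|_\omega\qquad(t\le a(\omega)-2\delta,\ \ 0\le l\le m).
$$

*Proof.* Put $t_0=a(\omega)-\delta$, and denote the offsets by $b_1,\dots,b_K$.

For the Gaussian, take the whole span and write

$$
F(t_0-u)=e^{-u^2/\varepsilon^2}\sum_jc_jz_j^{u/\varepsilon^2},\qquad z_j=e^{-2(b_j-t_0)} .
$$

The $z_j$ lie in a fixed interval $[c,1]$ and are separated by $cM^{-2}$. Sample at $u+l\varepsilon^2$, where $0\le l<K$ and $0<u<\varepsilon^2$. These points are $O(T/M)$, and the Gaussian factor there is at least $e^{-CT}$. Lagrange interpolation at the $z_j$, followed by integration in $u$, gives $\max|c_j|\le e^{CMT}\|F\|_\omega$. For $u\ge\delta$, the derivatives of $F$ are at most $M^Ce^{-\delta^2M^2/T}\max|c_j|$. This proves the claim.

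For the tanh difference, put $z=e^{2(t-t_0)/\varepsilon}$. As in [2, §5], $F=P(z)/Q(z)$, where

$$
\deg P\le2K,\qquad Q(z)=\prod_{j,\pm}\big(1+ze^{\pm2-2(b_j-t_0)/\varepsilon}\big).
$$

On the unit disk, $1/2\le|Q|\le2$. Applying (5.1) on $[1/2,1]$ gives $|P|\le e^{CM}\|F\|_\omega$ on that disk. Define $\mathcal E_\omega$ by requiring $P$ to vanish to order $\lceil T^4\rceil$ at zero. Schwarz's lemma gives $|F(t)|\le e^{CM-\delta MT^3}\|F\|_\omega$ for $\operatorname{Re}t\le t_0-\delta/2$. Cauchy's estimates finish the proof. ∎

### 5.2. Separation of the directions

**Lemma 5.2.** *If $v=\sum_{\omega\in X_M}F_\omega(\omega\cdot x)$ with $F_\omega\in\mathcal E_\omega$, then*

$$
A:=\max_\omega\|F_\omega\|_\omega\le e^{CMT}\|v\|_{L^2(\Omega)}.
$$

*Proof.* Let $\omega$ attain the maximum. Put $a=a(\omega)$ and $I=[a-3\delta,a-\delta]$, and choose $x_0\in\overline\Omega$ with $\omega\cdot x_0=a$. The uniform cone condition provides a unit vector $e$ with $B_{cs}(x_0+se)\subset\Omega$ for $0<s<s_0$. Necessarily $\omega\cdot e\le-c$. Use the volume-preserving coordinates

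$$
x=x_0+(a-t)\frac{e}{|\omega\cdot e|}+x',\qquad x'\perp\omega,
$$

in which $\omega\cdot x=t$. For small $\delta$, the tube $t\in I$, $|x'|\le c\delta/2$ lies in $\Omega$.

Let $S$ be the selector for $\omega$, of degree $n$, and put $F(t)=F_\omega(t)+F_{-\omega}(-t)$. Then $S(\nabla)v=F^{(n)}(\omega\cdot x)$. Let $P$ be the $L^2(I)$ projection of $F$ onto polynomials of degree less than $n$, and set $f=1_I(F-P)$. The moments of $f$ of order less than $n$ vanish. Hence $f=f_0^{(n)}$ for a function $f_0$ supported in $I$, with $\|f_0^{(l)}\|\le\|f\|$ for $l\le n$.

Let $W(x')$ be a product of factors $(1-(x_i'/c')^2)_+^{n+1}$, supported in $|x'|\le c\delta/2$ and normalized to have integral one. Its derivatives through order $n$ are at most $e^{CMT}$. The coordinate change multiplies the coefficient sum of $S$ by at most $C^n$. Integration by parts gives

$$
\|f\|^2=\int F^{(n)}\bar f_0\,dt=\int_\Omega v\,S(\nabla)(\bar f_0W)\,dx\le e^{CMT}\|v\|\,\|f\| .
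$$

If $5\delta$ is less than the minimal width of $\Omega$, Lemma 5.1 applies to $F_{-\omega}(-t)$ for $t\in I$. Thus

$$
\|F_\omega-P\|_{L^2(I)}\le A':=e^{CMT}\|v\|+e^{-MT^2}A .
$$

By Lemma 5.1 again, $P$ has norm at most $2A'$ on the left half of $I$. Then (5.1) gives $\|P\|_\omega\le e^{CM}A'$. Hence $A\le(1+e^{CM})A'$, and the term containing $A$ on the right can be absorbed. ∎

## 6. The Christoffel function and the first Weyl law

*Proof of Theorem 2.1. Step 1: spatial distribution.* Let $(Jv_j)$ be an orthonormal basis of $JV_M$. Let $\mu$ be a weak limit point on $\overline\Omega$ of the measures $M^{-d}\sum_j|Jv_j|^2dx$, which do not depend on the basis. Proposition 4.2, with $\beta=1$ and $\mathsf Q$ the identity, gives $\mu\ge\mu_0$.

Let $Z$ be a compact set of directions with unique maximizers. The set $x(Z)$ is compact; let $O$ be an open neighborhood of it. By compactness, there are an open set $Z'\supset Z$ and a $\delta>0$ such that

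$$
\{x\in\overline\Omega:\omega\cdot x\ge a(\omega)-2\delta\}\subset O\qquad(\omega\in Z').
$$

Let $W_M\subset V_M$ consist of the sums in Lemma 5.2 that use only directions in $Z'$. That lemma and analyticity show that the sum of the spaces $\mathcal E_\omega$ is direct. Distinct translates of $\sigma$ are linearly independent, so

$$
\liminf M^{-d}\dim W_M\ge\int_Z\rho\,d\nu .
$$

By Lemmas 5.1 and 5.2, every $v\in W_M$ satisfies $|Jv|\le e^{-M}\|Jv\|$ on $\Omega\setminus O$. Choosing the basis to extend one of $JW_M$ gives $\mu(\overline O)\ge\int_Z\rho\,d\nu$. Shrinking $O$ and using inner regularity, we obtain $\mu\ge\mu_\partial$.

The measures $\mu_0$ and $\mu_\partial$ are mutually singular, so $\mu\ge\mu_0+\mu_\partial$. Since $\dim V_M\le N$, (2.2) forces equality. The case $\tau_M=0$ is (ii). In general, we have shown that

$$
M^{-d}\|\mathcal Pf\|_{\rm HS}^2\to\int|f|^2d\mu_0\qquad(f\in C_c(\Omega)). \tag{6.1}
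$$

*Step 2: the symbol.* Take $\tau_M=0$, $f\in C_c(\Omega)$ and a continuous $\beta$ with $0\le\beta\le1$. Then

$$
\|\mathcal Pf\|_{\rm HS}^2=\|\mathcal Pf\beta^{1/2}(D/M)\|_{\rm HS}^2+\|\mathcal Pf(1-\beta)^{1/2}(D/M)\|_{\rm HS}^2 .
$$

The lower bounds of Proposition 4.2 for the two terms add up to the limit in (6.1). Both are therefore limits. By Plancherel's identity, the first term equals

$$
(M/2\pi)^d\int\beta(\xi)\|P_M(fe^{iM\xi\cdot x})\|^2d\xi .
$$

This proves (i) for such $f$ and $\beta$. Both sides of (i) are bounded by $\|\beta\|_{L^1}\|f\|^2$, so the general case follows by density.

*Step 3: eigenvalues.* Take $\tau_M=\tau>0$ and $f\in C_c(\Omega)$ with $0\le f\le1$. The same argument, with the splitting $1=\mathsf Q_0+(1-\mathsf Q_0)$, gives

$$
M^{-d}\sum_j\|fv_j\|^2=M^{-d}\|\mathcal P\mathsf Q_0f\|^2_{\rm HS}\to(2\pi)^{-d}\iint\frac{f^2\,p}{1+\tau q}\,dx\,d\xi. \tag{6.2}
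$$

To remove $f$, extend the $v_j$ to $\mathbb R^d$ by an operator that is bounded on both $L^2$ and $H^m$ [16, Chapter VI]. Split each extension at frequency $AM$, where $A>0$. The high part has squared norm at most $C_\tau A^{-2m}$. The value of the low part at a point is a linear functional of $Jv_j$ with norm at most $C(AM)^{d/2}$. By Bessel's inequality, for $E=\{x\in\Omega:f(x)<1\}$,

$$
M^{-d}\sum_j\|v_j\|_{L^2(E)}^2\le CA^d|E|+C_\tau A^{-2m}.
$$

Choose $A$ large and then $|E|$ small. It follows that (6.2) holds with $f=1$.

By (4.5), the measures $M^{-d}\sum_j\delta_{\lambda_j/M^{2m}}$ thus converge when tested against $(1+\tau t)^{-1}$, for every $\tau>0$. These functions span a dense subspace of $C_0[0,\infty)$. The masses are bounded and the level sets of $q$ are null, so (iii) follows. ∎

Sections 3 and 4 use only hyperplanes that meet $\Omega$. If the features with $b>a(\omega)+o(1)$ are deleted, as in the domain-adapted construction of [1], the same proof gives Theorem 2.1 with $\mu_\partial=0$.

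## 7. The second Weyl law

Assume the hypotheses of Theorem 2.2. Let $\mathcal U$ be the set of $\omega\in\pm\omega(\Theta)$ that have a unique maximizer $x(\omega)$ at which the second fundamental form of $\partial\Omega$ is definite. This set is open. It has full measure by Sard's theorem for the Gauss map.

For $\omega\in X_M$, define functions $s>0$, $z\in(0,1)$ and $\varphi\in(0,\pi)$ on $\Omega$ by

$$
\omega\cdot x=a(\omega)-\frac TMs,\qquad z=e^{-2\tilde\kappa s}=\cos^2\frac\varphi2 .
$$

Here $\tilde\kappa=\kappa_M$ for $\sigma_G$ and $\tilde\kappa=1$ for $\sigma_D$. Thus $\tilde\kappa\to\kappa$ and $d\varphi/ds=2\tilde\kappa\cot(\varphi/2)$.

Fix a compact subset $\mathcal T_0$ of the open set

$$
\mathcal T=\{(\omega,\varphi_0,\varsigma):\omega\in\mathcal U,\ 0<\varphi_0<\pi,\ 0<|\varsigma|<\rho(\omega)\}.
$$

All estimates below are uniform over triples in $\mathcal T_0$ with $\omega\in X_M$.

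### 7.1. Packets in the boundary layer

**Lemma 7.1.** *For $\chi\in C_c^\infty(0,1)$, the function $\chi(T(\varphi-\varphi_0))e^{iM\varsigma\varphi}$ is at negligible $H^m(\Omega)$ distance from $V_M$.*

*Proof.* Choose $c>0$ so small that the number $K$ of offsets $b\ge a(\omega)+c$ exceeds $(|\varsigma|+c)M$. Let $K'=\lfloor(K+M|\varsigma|)/2\rfloor$.

*Step 1: weighted polynomials.* For $\sigma_G$, let $b_0$ be the first offset with $b_0\ge a(\omega)$. Completing the square shows that the feature with offset $b_0+l\kappa_M/M$ is a constant multiple of $\varpi z^l$, where

$$
\varpi(s)=e^{-Ts^2-2M(b_0-a(\omega))s}.
$$

Hence $\varpi P(z)\in V_M$ whenever $\deg P<K'$.

For $\sigma_D$, put $\varpi=z$. We claim that $\varpi P(z)$ is at negligible $H^m$ distance from $V_M$ if $\deg P<K'$ and the coefficients of $P$ are at most $e^{CM}$. For the $K$ chosen offsets, put $x_i=e^{-2(b_i-a(\omega))/\varepsilon}$. The tail expansion used in [2, §7.2] gives

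$$
\sum_ic_i\sigma_D\Big(\frac{\omega\cdot x-b_i}\varepsilon\Big)=4\sum_{l\ge1}(-1)^{l-1}\sinh(2l)\,S_lz^l,\qquad S_l=\sum_ic_ix_i^l .
$$

The $x_i$ are distinct and nonzero, so $S_1,\dots,S_K$ can be prescribed. Choose them so that the first $K$ terms sum to $zP(z)$. Then $|S_l|\le e^{CM}$ for $l\le K'$, and $S_l=0$ for $K'<l\le K$.

Put $\vartheta=2K\max x_i\le e^{-cM/T}$. The recurrence with characteristic polynomial $\prod(X-x_i)$ gives $|S_l|\le\sum_{i=1}^K(\vartheta/2)^i|S_{l-i}|$ for $l>K$. By induction, $|S_l|\le e^{CM}\vartheta^{l-K'}$ for all $l$. Since $K-K'\ge cM/2$, the terms with $l>K$ contribute $O(e^{C'M-c'M^2/T})$ in $H^m$. This proves the claim.

*Step 2: cosine expansion.* Expand $\varpi^{-1}\chi(T(\varphi-\varphi_0))e^{iM\varsigma\varphi}$ as $\sum_{l\ge0}d_l\cos l\varphi$ on $(0,\pi)$. The $n$th derivative of its amplitude is at most $C_nT^nM^C$, with $C$ independent of $n$. Hence $|d_l|\le M^{C}$ for all $l$, and

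$$
|d_l|\le C_nT^nM^C(l-M|\varsigma|)^{-n}\qquad(l\ge K').
$$

The function $\cos l\varphi$ is the Chebyshev polynomial of degree $l$ in $2z-1$. Its coefficients in $z$ are at most $e^{Cl}$, and its derivatives through order $m$ are $O(l^{2m})$ on $[0,1]$. After multiplication by $\varpi$, the terms with $l\ge K'$ are therefore negligible in $H^m(\Omega)$. Step 1 applies to the others. ∎

### 7.2. Counting the packets

*Proof of Theorem 2.2.* Put $\Lambda=M^2/T$, fix $\tau'>0$, and define $J$ with $\tau_M=\tau'(M/\Lambda)^{2m}\to0$.

*Step 1: orthonormal systems.* Take the triples in $\mathcal T_0$ with $\omega\in X_M$, $\varphi_0\in T^{-1}\mathbb Z$ and $M\varsigma\in2\pi T\mathbb Z$. In the interior of $\mathcal T_0$, their counting measure divided by $M^d$ tends to

$$
d\varrho=(2\pi)^{-1}d\nu(\omega)\,d\varphi_0\,d\varsigma .
$$

Note that $\varrho(\mathcal T)=\mu_\partial(\partial\Omega)$. Let $W(\varphi)\,d\varphi$ be the image of Lebesgue measure on $\Omega$ under $x\mapsto\varphi$, and set

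$$
\Phi=1_\Omega\,(T/W(\varphi))^{1/2}\,1_{[\varphi_0,\varphi_0+1/T)}(\varphi)\,e^{iM\varsigma\varphi}.
$$

For large $M$, the functions belonging to one pair $\pm\omega$ are orthonormal.

Apply Taylor's formula to $\partial\Omega$ at $x(\omega)$. The sections of $\Omega$ at depth $sT/M$, recentered and dilated by $(M/T)^{1/2}$, converge to ellipsoids, locally uniformly in $s>0$. In particular, $W$ is constant up to a factor $1+o(1)$ on the support of $\Phi$, and $1/W\le M^C$ there.

On the function in Lemma 7.1, the operator $\Lambda^{-|\alpha|}\partial^\alpha$ acts as multiplication by $(i\xi)^\alpha$ with relative $L^2$ error $o(1)$, where

$$
\xi=-2\kappa\varsigma\cot(\varphi_0/2)\,\omega .
$$

Normalize that function and let $\chi$ approach one in $L^2$. Lemma 7.1 gives

$$
\operatorname{dist}\big(\Phi\,\mathbf e_{\tau'}(\xi),JV_M\big)\to0. \tag{7.1}
$$

*Step 2: different directions.* Up to $o(1)$ in $L^2$, the function $\Phi$ is a product of a function of $\omega\cdot x$ and the indicator of an ellipsoid in $\omega^\perp$ with axes of order $(T/M)^{1/2}$. All but $o(1)$ of its Fourier mass therefore has normal frequency at least $|\xi|\Lambda/2$ in modulus and tangential frequency at most $M^{3/4}$. Such frequencies make an angle $o(1/M)$ with $\pm\omega$. By Lemma 3.1, the other grid directions are at distance at least $c/M$.

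Let $\Sigma_\omega$ be the Fourier projection onto the frequencies whose nearest grid directions are $\pm\omega$. We have shown that $\|\Sigma_\omega\Phi-\Phi\|\to0$. Projections for different pairs are orthogonal, so the whole family $\{\Sigma_\omega\Phi\}$ satisfies Bessel's inequality with constant one. Consequently, for any Hilbert–Schmidt operator $\mathcal A$,

$$
\sum_{\Phi,z}\|\mathcal A(\Sigma_\omega\Phi\,z)\|^2\le\|\mathcal A\|_{\rm HS}^2, \tag{7.2}
$$

where $z$ now runs over the coordinate vectors.

*Step 3: dimension count.* For $f\in C_c(\Omega)$ with $0\le f\le1$, write

$$
\|\mathcal P\mathsf Q_0\|_{\rm HS}^2=\|\mathcal P\mathsf Q_0f\|_{\rm HS}^2+\|\mathcal P\mathsf Q_0(1-f^2)^{1/2}\|_{\rm HS}^2 .
$$

Bound the first term by Proposition 4.2 with $\tau=0$. Bound the second by (7.1) and (7.2), noting that $f\Phi=0$ for large $M$. Apply (7.1) and (7.2) also to $\mathcal P(1-\mathsf Q_0)$. Letting $f\uparrow1_\Omega$ and $\mathcal T_0\uparrow\mathcal T$, we obtain

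$$
\begin{aligned}
\liminf M^{-d}\|\mathcal P\mathsf Q_0\|_{\rm HS}^2&\ge\mu_0(\Omega)+\int\frac{d\varrho}{1+\tau'q(\xi)},\\
\liminf M^{-d}\|\mathcal P(1-\mathsf Q_0)\|_{\rm HS}^2&\ge\int\frac{\tau'q(\xi)}{1+\tau'q(\xi)}\,d\varrho .
\end{aligned}
$$

The two squared norms add up to $\dim V_M\le N$. By (2.2), the right sides add up to $\lim N/M^d$. Both bounds are therefore limits.

As in Section 6, (4.5) now shows that the counting function in the theorem tends to $\mu_0(\Omega)+\varrho\{q(\xi)\le t\}$. For fixed $\omega$, put $u=(t/q(\omega))^{1/(2m)}/(2\kappa\rho(\omega))$. The integral over $(\varphi_0,\varsigma)$ equals

$$
\frac{\rho(\omega)}\pi\int_0^\pi\min\{1,u\tan(\varphi_0/2)\}\,d\varphi_0=\rho(\omega)G(u).\qquad∎
$$

## 8. Planar examples

Let $d=2$ and $m=1$, and use midpoint offsets. The $\lambda_j$ are then Galerkin approximations of the Neumann eigenvalues $\lambda_j^*$ of $1-\Delta$. The next corollary determines how many of them are asymptotically correct. Its threshold agrees with the classical sampling conditions of parallel-beam tomography [11].

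**Corollary 8.1.** *Put*

$$
\xi_*=\min\Big\{\frac\pi{\kappa_0},\frac{\bar n}{\operatorname{diam}\Omega}\Big\},\qquad c_*=\frac{|\Omega|\,\xi_*^2}{4\pi}.
$$

*Let $j\le\dim V_M$ and $j/M^2\to c>0$. Then $\lambda_j/\lambda_j^*\to1$ if $c<c_*$, and $\liminf\lambda_j/\lambda_j^*>1$ if $c>c_*$.*

*Proof.* Here $\zeta=(-\eta\,\omega^\perp\cdot x,\eta)$, and the lattice is $\bar n\mathbb Z\times(2\pi/\kappa_0)\mathbb Z$. If $|\eta|<\pi/\kappa_0$, every alias with $\ell_2\ne0$ is faster. An alias with $\ell_2=0$ displaces $x$ by a multiple of $\bar n\omega^\perp/\eta$. Thus $p=1$ for $|\xi|<\xi_*$.

Conversely, take two points of $\Omega$ at nearly maximal distance, and take $\omega$ perpendicular to their difference. They are aliases at a frequency just above $\bar n/\operatorname{diam}\Omega$. If instead $\omega$ is parallel to $x\in\Omega$ and $\eta$ is just above $\pi/\kappa_0$, there is a slower alias at the same position. Both configurations persist under small perturbations of $(x,\xi)$.

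The limit in Theorem 2.1(iii) is therefore $|\Omega|t/(4\pi)$ for $t\le\xi_*^2$ and is strictly smaller for $t>\xi_*^2$. It is continuous in $t$. Comparison with Weyl's law $\lambda_j^*\sim4\pi j/|\Omega|$, which holds on Lipschitz domains [17], proves the corollary. ∎

*The square.* The experiments in [2, §8] use $\Omega=(-1,1)^2$, with $2M$ directions and $M$ positive offsets. Thus $\bar n=2$, $\kappa_0=R=\sqrt2$ and $N=2M^2$. Each corner carries the fraction

$$
\frac1{2\pi}\int_0^{\pi/2}\Big(1-\frac{\cos\theta+\sin\theta}{\sqrt2}\Big)d\theta=\frac14-\frac1{\sqrt2\,\pi}
$$

of the limiting Christoffel measure. About $10\%$ of the degrees of freedom collapse onto the four corners. By comparison, the asymptotically correct eigenvalues make up the fraction $1/(4\pi)$, or about $8\%$.

*The disk.* On the unit disk, let $l=\sqrt{1-(\omega\cdot x)^2}$ be the half-length of the chord through $x$ with normal $\omega$. Suppose that $\pi/\kappa_0<\eta<2\pi/\kappa_0$ and $2l\eta<\bar n$. The only competing alias has frequency $\eta-2\pi/\kappa_0$, and

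$$
p(x,\eta\omega)=\begin{cases}1,&|\omega^\perp\cdot x|\ge l\,\big(2\pi/(\kappa_0\eta)-1\big),\\0,&\text{otherwise}.\end{cases}
$$

Toward the ends of such a chord, the space reproduces waves beyond the Nyquist frequency of its offsets, because their slower alias lies outside the domain.

## 9. Conclusion

We have identified the limiting distribution in phase space of the Gaussian and tanh-difference ridge spaces. Features that meet the domain supply the slowest aliases available inside it. The others concentrate at the exposed boundary points, and for midpoint offsets on $C^2$ domains they oscillate at frequencies of order $M^2/\log M$.

These laws describe all but $o(N)$ dimensions and do not determine the largest eigenvalue. The second law remains open for Gauss–Legendre offsets and for polygons. At a vertex, the boundary layer is too narrow for neighboring directions to become orthogonal, so the argument of Section 7.2 does not apply.
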